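\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{apalike}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Type Compositions that Force Weightedness: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The agents of a complete simple game fall into linearly ordered classes of equally influential
agents. The sizes of these classes form the type composition of the game. We determine all type
compositions for which every complete simple game is weighted. The answer was conjectured by
Kurz and Tautenhahn, who proved it for at most two and for at least six classes. Our proof covers
any number of classes and needs no computer. All weighted cases follow from one averaging argument
on the four-dimensional cube.
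\end{abstract}

\maketitle

\section{\uppercase{Introduction}}
\label{sec:introduction}

\noindent
A committee that has to accept or reject a proposal often does so by adding up voting weights and
comparing the total with a quota. Such a rule ranks the agents by their influence. The converse
fails: a rule may rank all agents, in which case it is called a complete simple game, and still
admit no weights. Sometimes, however, the mere numbers of agents of each rank guarantee that
weights exist. The classical instance goes back to \cite{may}: if all agents are interchangeable,
then a monotone rule just counts the supporters.

The problem of finding all such type compositions $(n_1,\dots,n_t)$, where $n_1$ counts the
strongest agents, was posed in \cite{kt}. That paper gives a list of non-weighted games and
conjectures that there are no further obstructions. It confirms this for $t\le 2$ and $t\ge 6$,
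and settles three single compositions by enumeration. For the infinite families it sketches an
algorithm that lists parametric matrices of winning vectors, splits their parameter polytopes
according to the losing vectors, and searches for weights in each piece. The algorithm is carried
out, one family at a time, for $t\le 2$. The infinite families with $t\in\{3,4,5\}$ are left open,
and we know of no later proof.

Here we prove the whole classification, see Theorem~\ref{thm_main}. The idea is to give weight $1$
to the members of one class and to record, for each set of other agents, how many members of that
class it needs in order to win. In all relevant cases there are at most four other agents. So we
obtain an integer function on a cube of dimension at most four, and we only have to write it as a
rounded affine function. Its average slopes do this, up to one explicit correction. The size of the
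chosen class plays no role in this step, so that no parametric matrices, polytopes, or enumerations
of games are needed. For the converse we use a small table of games, nearly all of which are
non-weighted for the same reason.

Several ingredients come from earlier work. The list of obstructions and the idea of enlarging the
classes of a non-weighted game are from \cite{kt}. Lemma~\ref{lemma_generators} is a form of a
result in \cite{cf}. Trades as certificates of non-weightedness are classical, see \cite{tz} and
the survey \cite{ffk}. Singling out one large class was used in \cite{kurz} to bound the dimension
of a game. The average slopes are Banzhaf values, which give the best affine least squares
approximation \cite{hh}. Our condition of evenness comes from digital geometry. It is due to
\cite{hung} for lines, and \cite{veelaert} shows that it is equivalent to local flatness for
certain infinite point sets in any dimension. We need a statement of this kind for a finite cube
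and prove it directly, without claiming priority for it. Apart from the basic facts in
Section~\ref{sec:games}, everything we use is proved below.

\section{\uppercase{Complete simple games}}
\label{sec:games}

\noindent
Let $N=\{1,\dots,n\}$ be the set of agents. Its subsets are called coalitions, and we abbreviate
$\{1,4,6\}$ by $146$.

\begin{definition}
A simple game is a monotone map $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition
$S$ wins if $v(S)=1$ and loses otherwise. The game is weighted, written $v=[q;w_1,\dots,w_n]$, if
there are reals $q>0$ and $w_i\ge 0$ such that $S$ wins exactly when $w(S):=\sum_{i\in S}w_i\ge q$.
\end{definition}

Following \cite{isbell}, agent $i$ is at least as strong as agent $j$ if
$v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. This relation is a
preorder. Two agents are equivalent if each is at least as strong as the other, that is, if
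exchanging them preserves $v$.

\begin{definition}
A simple game is complete if any two agents are comparable. If $N_1,\dots,N_t$ are its equivalence
classes, from the strongest to the weakest, then its type composition is
$\widehat n=(|N_1|,\dots,|N_t|)$. A vector $\widehat n$ of positive integers is called weighted if
every complete simple game with type composition $\widehat n$ is weighted, and non-weighted
otherwise.
\end{definition}

\begin{example}
\label{ex_running}
The game $[6;3,3,2,1,1]$ has the classes $12$, $3$, $45$, and thus the type composition $(2,1,2)$.
\end{example}

The dual of $v$ is the simple game $v^*(S)=1-v(N\setminus S)$. It orders the agents in the same way
as $v$. Weights for one of the two games also serve for the other, with a suitable quota. Hence we
may pass to the dual whenever this is convenient.

\section{\uppercase{Non-weighted type compositions}}
\label{sec:nonweighted}

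\noindent
We first describe a way to write down complete games from which the classes can be read off. Let
$c_j(S)=|S\cap\{1,\dots,j\}|$ and write $A\preceq S$ if $c_j(A)\le c_j(S)$ for all $j$. In other
words, $|A|\le|S|$, and for each $r\le|A|$ the $r$th smallest member of $S$ is at most the $r$th
smallest member of $A$. We call $j<n$ a descent of $A$ if $j\in A$ and $j+1\notin A$.

\begin{lemma}
\label{lemma_generators}
Take a non-empty family of non-empty, pairwise $\preceq$-incomparable coalitions, called generators.
Let $S$ win if and only if $A\preceq S$ for some generator $A$. This is a complete simple game in
which the agents are numbered by decreasing strength. Agents $j$ and $j+1$ lie in different classes
if and only if $j$ is a descent of some generator.
\end{lemma}

\begin{proof}
Adding an agent, or replacing an agent by one with a smaller number, decreases no count $c_i$. This
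gives the first claim. If $j$ is a descent of $S$, let $S'$ arise from $S$ by replacing $j$ with
$j+1$. Only the count $c_j$ changes, and
\[
  c_j(S')=c_{j-1}(S)=c_{j+1}(S)-1=c_j(S)-1 .
\]
If $S$ is a generator, then $S'$ lies strictly below it and loses, since the generators are
incomparable. Suppose instead that no generator has the descent $j$, and that $A\preceq S$ for a
generator $A$. Then $c_j(A)$ equals $c_{j-1}(A)$ or $c_{j+1}(A)-1$. Hence $A\preceq S'$, so that
$j$ and $j+1$ are equivalent.
\end{proof}

For vectors of the same length, $\widehat n\ge\widehat m$ is meant componentwise.

\begin{lemma}
\label{lemma_list}
A type composition $\widehat n$ is non-weighted if $\widehat n\ge\widehat m$ for one of the
following vectors $\widehat m$:
\begin{itemize}
\item $(2,4)$;
\item $(2,4,1)$, $(2,1,4)$, $(1,1,5)$, $(2,2,2)$, $(1,3,2)$, $(1,2,3)$;
\item $(2,3,1,1)$, $(2,1,2,1)$, $(1,2,2,1)$, $(1,1,3,1)$, $(1,1,2,2)$, $(1,2,1,2)$, $(1,1,1,3)$;
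\item $(1,2,1,1,1)$, $(1,1,2,1,1)$, $(1,1,1,2,1)$, $(1,1,1,1,2)$;
\item $(1,1,1,1,1,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
The table in the appendix gives generators for a game with type composition $\widehat m$. It also
gives a trade: two disjoint winning coalitions and two disjoint losing coalitions with the same
union. This union would have to weigh both at least $2q$ and less than $2q$, so the game is not
weighted.

To enlarge a class, insert a new agent directly before its first member, put this agent into no
generator, and renumber. The relation $\preceq$ between old coalitions is unchanged, so the
generators remain incomparable and the trade remains valid. All old descents survive. A new descent
can only appear at the agent preceding the newcomer, and this agent already ends a class. By
Lemma~\ref{lemma_generators}, the chosen class grows by one and the other classes stay as they
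were. Repeating this step, we reach $\widehat n$.
\end{proof}

\begin{lemma}
\label{lemma_prepend}
If $(n_1,\dots,n_t)$ is non-weighted, then so is $(n_0,n_1,\dots,n_t)$ for every $n_0\ge1$.
\end{lemma}

\begin{proof}
Let $v$ be a non-weighted game with the given type composition. If some $\{i\}$ wins in $v$ and some
$\{j\}$ wins in $v^*$, then $N\setminus\{j\}$ loses in $v$. So $i=j$ is a dictator and $v$ is
weighted, a contradiction. Passing to the dual if necessary, we may thus assume that no single agent
wins. Add $n_0$ agents and let every coalition containing one of them win. They form a new strongest
class, and the old agents compare as before. Weights for the new game would restrict to weights
for~$v$.
\end{proof}

There are no other obstructions:

\begin{theorem}
\label{thm_main}
A type composition $\widehat n=(n_1,\dots,n_t)$ is weighted if and only if one of the following
holds:
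\begin{enumerate}
\item[(a)] $n_2+\dots+n_t\le4$, and moreover $n_1=1$ in case $(n_2,\dots,n_t)$ is $(4)$, $(2,2)$,
or $(1,2,1)$;
\item[(b)] $\widehat n$ has the form $(1,n_2)$, $(1,n_2,1)$, or $(1,n_2,1,1)$;
\item[(c)] $\widehat n=(1,1,4)$.
\end{enumerate}
Every other type composition has $t\ge6$ or satisfies $\widehat n\ge\widehat m$ for a vector
$\widehat m$ from Lemma~\ref{lemma_list}.
\end{theorem}

In the terms of \cite{kt}, the theorem comprises their Conjecture~1 for $t\le5$, their Corollary~1,
and their Lemma~4 on $t\ge6$.

\begin{proof}[Proof of necessity and of the last statement]
Suppose that (a), (b), and (c) all fail. Then $t\ge2$. For $t\le6$ we find a vector of
Lemma~\ref{lemma_list} below $\widehat n$.
\begin{itemize}
\item $t=2$: We have $\widehat n\ge(2,4)$.
\item $t=3$: If $n_3=1$, then $\widehat n\ge(2,4,1)$. If $n_2=1$, then $\widehat n\ge(2,1,4)$ or
$\widehat n\ge(1,1,5)$. Otherwise $\widehat n$ lies strictly above $(1,2,2)$. Raising any one entry
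of $(1,2,2)$ by one gives a vector of the list.
\item $t=4$: If $n_3=n_4=1$, then $\widehat n\ge(2,3,1,1)$. If $n_3=1<n_4$, then
$\widehat n\ge(1,2,1,2)$ or $\widehat n\ge(1,1,1,3)$. Otherwise $\widehat n$ lies strictly above
$(1,1,2,1)$. Again, raising any one entry gives a vector of the list.
\item $t=5$: One of $n_2,\dots,n_5$ is at least $2$.
\item $t=6$: We have $\widehat n\ge(1,1,1,1,1,1)$.
\end{itemize}
For $t>6$ we use Lemma~\ref{lemma_prepend} and induction.
\end{proof}

\section{\uppercase{Weighted type compositions}}
\label{sec:weighted}

\noindent
It remains to show that each of (a), (b), and (c) is sufficient. Let $v$ be a complete simple game.
Fix one of its classes $K$ and put $M=N\setminus K$.

\subsection{Step 1: Demands}
For $T\subseteq M$, let the demand $f(T)$ be the least number of members of $K$ that $T$ needs in
order to win. If $T\cup K$ loses, put $f(T)=|K|+1$. Then
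\begin{equation}
\label{eq_demand}
  T\cup J\text{ wins}\iff |J|\ge f(T)\qquad\text{for all }T\subseteq M,\ J\subseteq K.
\end{equation}
Note that \eqref{eq_demand} stays true if a value $|K|+1$ is raised further. The following three
facts are immediate from the definition. The demand does not increase if an agent is added to $T$
or replaced by one who is at least as strong. Two agents of $M$ are equivalent if and only if
exchanging them preserves $f$. The dual game has the demand $f^*(T)=|K|+1-f(M\setminus T)$.

We identify the subsets of $M$ with the points of the cube $\{0,1\}^M$ and write $e_i$ for the unit
vectors.

\begin{definition}
Let $g$ be a real function on a cube $\{0,1\}^m$ and let $u\in\{-1,0,1\}^m$. The increments of $g$
along $u$ are the numbers $D_ug(x)=g(x+u)-g(x)$, where $x$ and $x+u$ lie in the cube. The direction
$u$ is even if any two of these increments differ by at most $1$. The function $g$ is even if all
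directions are.
\end{definition}

Uneven directions come in pairs with disjoint supports. Indeed, suppose that
$|D_ug(y)-D_ug(x)|>1$. The points $x$ and $y$ agree on the support of $u$, so $u'=y-x$ vanishes
there. The direction $u'$ is uneven as well, because
\begin{equation}
\label{eq_pair}
  D_{u'}g(x+u)-D_{u'}g(x)=D_ug(x+u')-D_ug(x).
\end{equation}

\begin{lemma}
\label{lemma_unit}
Let $i,j\in M$ be distinct agents, each weaker than the members of $K$, or let $i$ be a single such
agent. Then all increments of the demand $f$ along $e_i$ lie in $\{-1,0\}$, and the directions
$\pm e_i$ and $e_i-e_j$ are even for $f$.
\end{lemma}

\begin{proof}
Let $i\notin T$. We claim that $f(T)\le f(T\cup\{i\})+1$. This is trivial if $f(T\cup\{i\})\ge|K|$.
Otherwise, take a winning coalition consisting of $T$, $i$, and $f(T\cup\{i\})$ members of $K$, and
replace $i$ by a further member of $K$. This proves the claim and hence the statements about $e_i$.
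If $i$ is at least as strong as $j$ and $i,j\notin T$, then
\[
  f(T\cup\{i\})\le f(T\cup\{j\})\le f(T)\le f(T\cup\{i\})+1 .
\]
So $\pm(e_i-e_j)$ are even.
\end{proof}

\subsection{Step 2: Averaging}
The next lemma is the core of the proof.

\begin{lemma}
\label{lemma_cube}
If $m\le4$ and $g:\{0,1\}^m\to\mathbb R$ is even, then there is a vector $w\in\mathbb R^m$ such that
any two values of $g(x)+w\cdot x$ differ by less than $1$.
\end{lemma}

\begin{proof}
Adding coordinates on which $g$ does not depend, we may assume $m=4$. Choose $w$ such that, for each
$i$, the eight increments of $h(x)=g(x)+w\cdot x$ along $e_i$ have mean $0$. The function $h$ is
even, and we write $D_u$ for $D_uh$. Averaging over the two paths around a parallelogram gives
\begin{equation}
\label{eq_paths}
  D_{u+u'}(x)=\frac{D_u(x)+D_u(x+u')}{2}+\frac{D_{u'}(x)+D_{u'}(x+u)}{2}.
\end{equation}
In particular, the four increments along $e_i+e_j$ have mean $0$ too. We use the following
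observation.
\begin{itemize}
\item[$(*)$] If finitely many numbers have mean $0$ and differ pairwise by at most $1$, then each of
them is less than $1$. The mean of half of them is at most $\frac12$, with equality only if these
all equal $\frac12$ and the others all equal $-\frac12$.
\end{itemize}
Indeed, if one number were at least $1$, then all would be non-negative and the mean would be
positive. The means $\mu$ and $-\mu$ of the two halves differ by at most $1$, with equality only if
every difference between the halves equals $1$.

We are done unless $h(a)-h(b)\ge1$ for some points $a,b$. After reflecting and permuting the
coordinates we may assume $b=0$ and $a=e_1+\dots+e_k$, so that $D_a(0)\ge1$. By $(*)$ we have
$k\ge3$.

Suppose $k=3$. Average \eqref{eq_paths} over $x=0$ and $x=e_4$, with $u=e_1+e_2$ and $u'=e_3$. All
four increments along $u$ occur, and they cancel. Hence $\frac12\bigl(D_a(0)+D_a(e_4)\bigr)$ is the
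mean of the four increments $D_{e_3}(x)$ with $x_1=x_2$. By $(*)$ this mean is at most $\frac12$. On
the other hand, $D_a(0)\ge1$ and $D_a(e_4)\ge D_a(0)-1\ge0$. So $D_a(0)=1$, $D_a(e_4)=0$, and
equality holds in $(*)$. Thus $D_{e_3}(x)$ is $\frac12$ for $x_1=x_2$ and $-\frac12$ otherwise, and
it does not depend on $x_4$. By symmetry, neither do $D_{e_1}(x)$ and $D_{e_2}(x)$. Summing along a
path from $0$ to $a$ yields $D_a(0)=D_a(e_4)$, a contradiction.

Hence $k=4$. Apply \eqref{eq_paths} with $x=0$, $u=e_i+e_j$, and $u'=a-u$, for any $i\ne j$. By
$(*)$ both fractions are at most $\frac12$, so both are equal to $\frac12$. Therefore
$D_u(0)=D_u(u')=\frac12$, and $D_u(e_l)=-\frac12$ for $l\ne i,j$. Normalize $h(0)=0$. Then
$h(e_i+e_j)=\frac12$, $h(a)=1$, and $h(e_i+e_j+e_l)=h(e_l)-\frac12$ for all distinct $i,j,l$. The
last equation shows that all $h(e_l)$ have a common value $c$. So $h$ takes the values
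\[
  0,\quad c,\quad \tfrac12,\quad c-\tfrac12,\quad 1
\]
on the points with $0,1,2,3,4$ ones, respectively. Its increments along $e_1$ are $c$, $\frac12-c$,
$c-1$, and $\frac32-c$. Comparing the first two gives $c\le\frac34$, and comparing the last two
gives $c\ge\frac34$. Now $h(x)-\frac18(x_1+x_2+x_3+x_4)$ takes only the values
$0,\frac58,\frac14,-\frac18,\frac12$, which differ by at most $\frac34$. This function differs from
$g$ by an affine function, which proves the lemma.
\end{proof}

\subsection{Step 3: From Evenness to Weights}

\begin{lemma}
\label{lemma_weights}
If $|M|\le4$ and \eqref{eq_demand} holds for an even integer-valued function $f$, then $v$ is
weighted.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma_cube} there are $w\in\mathbb R^M$ and $q\in\mathbb R$ with
$q\le f(T)+w(T)<q+1$ for all $T\subseteq M$. Since $f(T)$ is an integer, $|J|\ge f(T)$ is equivalent
to $|J|+w(T)\ge q$. So we give weight $1$ to each member of $K$. We have $q>0$ because $\emptyset$
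loses. By monotonicity, an agent of negative weight never affects the outcome, and so all negative
weights can be replaced by $0$.
\end{proof}

\subsection{Step 4: Checking Evenness}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm_main}]
In each case we choose $K$ with $|M|\le4$ and verify the hypothesis of Lemma~\ref{lemma_weights}.

\smallskip
\noindent
(a) Take $K=N_1$. By Lemma~\ref{lemma_unit}, an uneven direction has at least two non-zero entries
and is not of the form $e_i-e_j$. Since uneven directions come in pairs with disjoint supports, $f$
is even unless $|M|=4$ and the parallelogram in \eqref{eq_pair} has the corners $\emptyset$, $S$,
$\overline S$, $M$, where $|S|=2$ and $\overline S=M\setminus S$. In that case
\[
  \delta(S):=\bigl(f(\emptyset)-f(S)\bigr)-\bigl(f(\overline S)-f(M)\bigr)
\]
satisfies $|\delta(S)|\ge2$. Duality changes the sign of $\delta(S)$, so assume $\delta(S)\le-2$.
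Both brackets lie in $\{0,1,2\}$, hence they equal $0$ and $2$. As $\delta(\overline S)=\delta(S)$,
we obtain
\[
  f(\emptyset)=f(S)=f(\overline S)=c,\qquad f(M)=c-2
\]
for some $c$. Every singleton lies in $S$ or $\overline S$, and so has demand $c$. Every triple is
one step above $S$ or $\overline S$ and one step below $M$, and so has demand $c-1$. Consequently
every pair has demand $c$ or $c-1$.

Rename the agents of $M$ as $1,2,3,4$, by decreasing strength. Either
$\{S,\overline S\}=\{14,23\}$, or one of $S,\overline S$ is $12$ or $13$. In both cases $14$ and
$23$ have demand $c$, and hence so do $24$ and $34$. The set of pairs with demand $c-1$ is therefore
$\emptyset$, $\{12\}$, or $\{12,13\}$. Accordingly, $(n_2,\dots,n_t)$ is $(4)$, $(2,2)$, or
$(1,2,1)$.

By assumption we now have $|K|=1$. So $f$ takes values in $\{0,1,2\}$, which forces $c=2$. Raise
$f(\emptyset)$ from $2$ to $3$. This preserves \eqref{eq_demand}. The increments along $e_i$ still
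lie in $\{-1,0\}$, and those along $e_i-e_j$ are unchanged. For every pair $P$ we now have
$\delta(P)=3-f(P)-f(\overline P)\in\{-1,0,1\}$. Thus the modified function is even.

\smallskip
\noindent
(b) Take $K=N_2$, and let $1$ be the strongest agent. If $f$ is not even, then one direction of an
uneven pair vanishes at agent $1$. By Lemma~\ref{lemma_unit} it is $\pm(e_i+e_j)$, where $i$ and $j$
are two agents weaker than the members of $K$. So $t=4$, and $i$ and $j$ lie in different classes.
There are just two increments along $e_i+e_j$, at $T=\emptyset$ and at $T=\{1\}$. They lie in
$\{-2,-1,0\}$, so one is $0$ and the other is $-2$. The first value forces
$f(T\cup\{i\})=f(T\cup\{j\})=f(T)$, and the second forces $f(T\cup\{i\})=f(T\cup\{j\})=f(T)-1$.
Hence $i$ and $j$ are equivalent, a contradiction.

\smallskip
\noindent
(c) Take $K=N_3$ and $M=\{1,2\}$, where agent $1$ is strictly stronger than agent $2$. This means
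$f(1)<f(2)$. The function $f$ is even if and only if
\[
  \delta:=f(\emptyset)+f(12)-f(1)-f(2)
\]
satisfies $|\delta|\le1$. By duality we may assume $\delta\le0$. If $f(\emptyset)=5=|K|+1$, raise
this value until $\delta=0$. Otherwise $1\le f(\emptyset)\le4$. Agent $2$ can replace a member of
$K$, so $f(2)\le f(\emptyset)-1\le3$, and then $f(1)\le2$. Hence
$\delta=\bigl(f(\emptyset)-f(2)\bigr)+f(12)-f(1)\ge1+0-2=-1$.
\end{proof}

\subsection{An Example}
The proof also produces the weights. In Example~\ref{ex_running} take $K=12$. The coalitions $34$,
$35$, and $345$ have demand $1$, and the other subsets of $M=345$ have demand $2$. On average,
agent $3$ lowers the demand by $\frac34$, and agents $4$ and $5$ lower it by $\frac14$ each. With
these weights, $f(T)+w(T)$ ranges from $2$ to $\frac{11}{4}$. We obtain the representation
$[2;1,1,\frac34,\frac14,\frac14]$.

\section*{\uppercase{Appendix}}

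\subsection*{The Games for Lemma~\ref{lemma_list}}
In each row the generators are pairwise incomparable. Their descents are exactly the proper partial
sums of $\widehat m$, so the game has type composition $\widehat m$ by
Lemma~\ref{lemma_generators}. Unless another trade is shown,
\[
  12\text{ and }3456\text{ win},\qquad 146\text{ and }235\text{ lose}.
\]
Some of these games, such as those for $(2,4)$ and $(1,2,3)$, already appear in \cite{kt}.

\begin{center}
\begin{tabular}{llll}
\hline
$\widehat m$ & generators & descents & other trade (winning; losing)\\
\hline
$(2,4)$         & $12,\ 3456$             & $2$         & \\
\hline
$(2,4,1)$       & $12,\ 3456$             & $2,6$       & \\
$(2,1,4)$       & $12,\ 3567$             & $2,3$       & \\
$(1,1,5)$       & $12,\ 1567,\ 34567$     & $1,2$       & $12,\ 34567;\ \ 134,\ 2567$\\
$(2,2,2)$       & $12,\ 234,\ 3456$       & $2,4$       & \\
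$(1,3,2)$       & $14,\ 3456$             & $1,4$       & $12,\ 3456;\ \ 156,\ 234$\\
$(1,2,3)$       & $13,\ 3456$             & $1,3$       & \\
\hline
$(2,3,1,1)$     & $12,\ 2457,\ 3456$      & $2,5,6$     & \\
$(2,1,2,1)$     & $12,\ 235,\ 3456$       & $2,3,5$     & $12,\ 3456;\ \ 145,\ 236$\\
$(1,2,2,1)$     & $13,\ 145,\ 3456$       & $1,3,5$     & \\
$(1,1,3,1)$     & $12,\ 145,\ 3456$       & $1,2,5$     & \\
$(1,1,2,2)$     & $12,\ 134,\ 3456$       & $1,2,4$     & \\
$(1,2,1,2)$     & $13,\ 234,\ 3456$       & $1,3,4$     & \\
$(1,1,1,3)$     & $12,\ 136,\ 3456$       & $1,2,3$     & \\
\hline
$(1,2,1,1,1)$   & $13,\ 145,\ 234,\ 3456$ & $1,3,4,5$   & \\
$(1,1,2,1,1)$   & $12,\ 145,\ 234,\ 3456$ & $1,2,4,5$   & \\
$(1,1,1,2,1)$   & $12,\ 135,\ 3456$       & $1,2,3,5$   & \\
$(1,1,1,1,2)$   & $12,\ 136,\ 234,\ 3456$ & $1,2,3,4$   & \\
\hline
$(1,1,1,1,1,1)$ & $12,\ 135,\ 234,\ 3456$ & $1,2,3,4,5$ & \\
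\hline
\end{tabular}
\end{center}

\subsection*{Open Problems}
We have not treated the analogous classifications for roughly weighted games and for games of small
dimension, which are asked for in \cite{kt}. The demand function is available in both settings, so
it is natural to look for corresponding versions of Lemma~\ref{lemma_cube}.

\end{document}
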